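# AN ELEMENTARY PROOF OF THE MINIMAX THEOREM FOR COMMUNITY EXTRACTION

Claude

*Autonomous unpublished manuscript*

Yuan et al. (2025) determined the asymptotic minimax risk of separating a community from background nodes, and showed that their algorithm RACEn attains it. This note gives short proofs that use no spectral theory, no central limit theorem and no quoted lemma. Section 1 describes the model and the algorithms, and Section 2 states the theorems. Section 3 compares our conditions with the original ones. Section 4 discusses earlier work and two side questions, and Section 5 contains all proofs. Throughout, $n$ is large, $C>0$ depends only on the constant $\epsilon_0$ below, and $\eta=\eta_n\to0$ does not depend on the labels. Both $C$ and $\eta$ may change from line to line.

## 1. Model and algorithms

A label vector $\boldsymbol c\in[2]^n$ divides the nodes into a community $S=\{i:\boldsymbol c(i)=1\}$ and a background. The adjacency matrix $\boldsymbol A$ is symmetric with zero diagonal. Its entries $A_{ij}$, $i<j$, are independent Bernoulli variables, with mean $p$ if $i,j\in S$ and mean $q$ otherwise. The parameters $0<q<p<1-\epsilon_0$ and $\beta\in(0,1/2]$ may depend on $n$, while $\epsilon_0>0$ is fixed. With $m=\lfloor\beta n\rfloor-1$, the parameter space and the loss are

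$$\Theta=\{\boldsymbol c: m\le|S|\le n-m\},\qquad \ell(\boldsymbol c,\hat{\boldsymbol c})=\frac1n\sum_{i=1}^n\mathbb I\{\hat{\boldsymbol c}(i)\ne\boldsymbol c(i)\}.$$

Let $f_a(1)=a$ and $f_a(0)=1-a$. Sums without an index run over $\{0,1\}$. The Chernoff information is

$$I=\max_{0\le t\le1}I_t,\qquad I_t=-\log\sum f_p^{1-t}f_q^{t}.$$

Write $S_i=S\setminus\{i\}$. Let $\boldsymbol A^{-i}$ be the network with node $i$ deleted, and let $d_j^{(i)}$ be the degree of $j$ in it. For $T\subset[n]\setminus\{i\}$, the *vote on $i$ with $(T,\hat p,\hat q)$* returns label 1 if

$$\prod_{j\in T}f_{\hat p}(A_{ij})>\prod_{j\in T}f_{\hat q}(A_{ij}),$$

and label 2 if the reverse inequality holds. Ties are broken arbitrarily.

**Algorithm 1.** (Known parameters) *Put $D=(m-2)(p-q)/4$. For each $i\in[n]$:*

1. *(Initialization) Let $T_i=\{j\ne i: d_j^{(i)}>(n-2)q+2D\}$.*
2. *(Refinement) Let $\hat{\boldsymbol c}(i)$ be the vote on $i$ with $(T_i,p,q)$.*

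**Algorithm 2.** (RACEn of Yuan et al. (2025), with one community) *For each $i\in[n]$:*

1. *(Initialization) Run a given initialization algorithm on $\boldsymbol A^{-i}$, and let $T_i$ be the community it returns.*
2. *(Refinement) Let $\hat p_i$ be the edge density among the pairs inside $T_i$, and $\hat q_i$ the edge density among all other pairs of $\boldsymbol A^{-i}$. Let $\check{\boldsymbol c}(i)$ be the vote on $i$ with $(T_i,\hat p_i,\hat q_i)$.*

## 2. Main theorems

The statements in this section are numbered like their counterparts in Yuan et al. (2025).

**Assumption 1.** $\beta^2nI/\log(1/\beta)\to\infty$.

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 satisfies*
$$\sup_{\Theta}\mathbb E\,\ell(\boldsymbol c,\hat{\boldsymbol c})\le\exp\{-(1-\eta)\beta nI\}.$$

**Theorem 2.** *If $\beta nI/\log(1/\beta)\to\infty$, then*
$$\inf_{\hat{\boldsymbol c}}\sup_{\Theta}\mathbb E\,\ell(\boldsymbol c,\hat{\boldsymbol c})\ge\exp\{-(1+\eta)\beta nI\}.$$

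Together they give the minimax theorem.

**Corollary 1.** *Under Assumption 1,*
$$\inf_{\hat{\boldsymbol c}}\sup_{\Theta}\mathbb E\,\ell(\boldsymbol c,\hat{\boldsymbol c})=\exp\{-(1+o(1))\beta nI\}.$$

Algorithm 2 reaches this rate without knowing the parameters, provided that its initialization is accurate.

**Condition 1.** *For a sequence $\gamma_n$ and a constant $C_0>0$,*
$$\inf_\Theta\min_{i\in[n]}\mathbb P\big(|T_i\triangle S_i|\le\gamma_nn\big)\ge1-n^{-(1+C_0)}.$$

**Theorem 3.** *Suppose that $\beta nI\to\infty$, $\beta n^2q\to\infty$, and Condition 1 holds with $\gamma_n=o(\beta\min\{q,p-q\})$. Then the output of Algorithm 2 satisfies*
$$\sup_\Theta\mathbb P\big(\ell(\boldsymbol c,\check{\boldsymbol c})\ge\exp\{-(1-\eta)\beta nI\}\big)\to0.\tag{2.1}$$

## 3. Comparison of conditions

The original hypotheses are quoted from the supplement of Yuan et al. (2025), Sections S.3.2, S.5.3 and S6. As here, the theory there concerns one community and a background.

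(1) When $p/q\to1$, the original Theorem 1 needs the ratio in Assumption 1 to diverge even after multiplication by $(p-q)/p$. We do not need this. When $\lim\beta nI/\log n>1$, the original proof bounds the risk by a power of $n$, whereas ours keeps the exponential rate. Algorithm 1 uses $\beta$ as well as $p$ and $q$, which the minimax problem allows.

(2) When $p\gg q$, the original Theorem 2 needs $p\log^3(p/q)$ to be bounded, together with two further growth conditions. We need none of the three.

(3) The original Theorem 3 assumes $\beta n(p-q)^4/p\to\infty$, which we drop. It also requires
$$\gamma_n=o\Big(\frac{\beta(p-q)}{\log(1/\beta)}\Big)\ \text{ if }p\asymp q,\qquad \gamma_n=o\Big(\frac{\beta q}{\log(1/\beta)}\,\frac{\log\log(p/q)}{\log(p/q)}\Big)\ \text{ if }p\gg q.$$
Each of these implies our condition on $\gamma_n$.

(4) Our only additional hypothesis is $\beta n^2q\to\infty$ in Theorem 3. It is automatic when $p\asymp q$. When $p\gg q$, the proof of the original Lemma 7 tacitly uses the much stronger $q\gg(\beta n)^{-1/2}$, through its requirement $\eta_0=o(q)$. Proposition 2 below treats the remaining values of $q$ and shows that the hypothesis cannot simply be deleted.

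The original Theorems 4 and 5 concern two particular spectral initializations. We neither use nor reprove them.

## 4. Additional discussions

### 4.1 Earlier work and what is simplified

(1) *Initialization.* The original upper bound starts from a trimmed adjacency matrix. It needs an operator-norm concentration theorem, a low-rank approximation, approximate $K$-means, and a lemma identifying which cluster is the background. Recent results for general block models, such as Liu et al. (2026) and Zhou (2026), also start from spectral clustering. Under Assumption 1, however, the degrees already misclassify only $o(\beta n)$ nodes.

The closest precedent is Hajek et al. (2018), who used degree thresholding followed by voting to obtain exact recovery when the community has linear size and $p/q$ is bounded. Leaving out one node is the device of Gao et al. (2017). We add that the degree step fails with probability at most $e^{-mI}$, so it never affects the exponent of the expected loss.

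(2) *Refinement.* The original proof derives the asymptotics of the maximizer of $I_t$ in several regimes, and treats known and estimated parameters separately. We never locate the maximizer. The identity (5.1), familiar from second-moment calculations, controls wrong initial labels and wrong parameters at once, for every value of $p/q$. In estimating $p$ and $q$, a count of pairs and a variance replace the union bound over all nearly correct partitions.

(3) *Lower bound.* The reduction to a single node follows Zhang and Zhou (2016). One averaging argument covers all $\beta$, in place of the two constructions in the original proof. For the resulting test, that proof uses the Lindeberg and Lyapunov theorems, building on Gao et al. (2018).

Exponential tilting with only a variance bound goes back to Shannon et al. (1967). We apply Jensen's inequality to the tilting identity in the form given by Zhou and Li (2018, equation (8)). Their normal approximation yields a sharper prefactor when the log odds ratio is bounded. For large $p/q$, the hard case in the original proof, we only need the probability that a node has no neighbor in the community.

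### 4.2 An initialization that needs no parameters

Under the hypotheses of the original Theorem 3, RACEn needs no spectral start either. Sort the degrees of $\boldsymbol A^{-i}$, cut the list at its largest gap, and let $T_i$ be the upper part. This rule is due to Channarond et al. (2012).

**Proposition 1.** *Suppose that Assumption 1 holds and $\beta n(p-q)^4/p\to\infty$. Then $\beta^2nI/\log n\to\infty$, and the largest-gap rule satisfies Condition 1 with $\gamma_n=0$.*

### 4.3 Very small background probability

**Proposition 2.** *Suppose that the hypotheses of Proposition 1 hold, that Condition 1 holds with $\gamma_n=o(\beta q)$, and that $\beta n^2q=O(1)$.*

(1) *If $n^2q\to0$, then (2.1) holds.*

(2) *If $\liminf n^2q>0$, then (2.1) fails for every $\eta\to0$.*

An example of the second case is $\beta=p=1/2$ and $q=n^{-2}$. The failure comes from the estimate $\hat q_i=0$, and does not affect Corollary 1. Up to passing to subsequences, Theorem 3 and Proposition 2 decide (2.1) for every $q$ allowed by the original hypotheses.

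## 5. The main proof

Each lemma is stated where it is first needed, and all are proved in Section 5.5. Put
$$h=\frac{p-q}{p},\qquad J=h(p-q)=\frac{(p-q)^2}{p}.$$
For $a,b,v\in(0,1)$, direct expansion gives
$$B(a,b;v):=\sum\frac{f_af_b}{f_v}=1+\frac{(a-v)(b-v)}{v(1-v)}.\tag{5.1}$$

**Lemma 1.** $J/8\le I\le J/\epsilon_0$.

In particular, $I$ is bounded. The hypotheses of each theorem imply $\beta nI\to\infty$. Hence $m\sim\beta n\to\infty$ and $mJ\to\infty$, and it suffices to prove the theorems with $mI$ in place of $\beta nI$.

**Lemma 2.** *Let $(T,\hat p,\hat q)$ be independent of the edges at node $i$, and let $\alpha\to0$ with $\alpha\ge1/m$. Define the event*
$$G_i=\big\{|T\triangle S_i|\le\alpha m,\ \ |\hat p/p-1|\le\alpha h,\ \ |\hat q/q-1|\le\alpha h\big\}.$$
*Then $\mathbb P(G_i\text{ occurs and the vote on }i\text{ is wrong})\le e^{-(1-C\alpha)mI}$.*

### 5.1 Proof of Theorem 1

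Let $N_i$ be the number of nodes $j\ne i$ with $|d_j^{(i)}-\mathbb Ed_j^{(i)}|\ge D$, and put
$$\rho=\frac{D^2}{16np}=\frac{(m-2)^2J}{256\,n}\asymp\beta^2nI.$$

**Lemma 3.** *For every integer $s\ge1$, $\ \mathbb P(N_i\ge s)\le(2en/s)^se^{-s\rho}$.*

*Proof of Theorem 1.* In $\boldsymbol A^{-i}$, the expected degree is $(n-2)q$ in the background and at least $(n-2)q+4D$ in the community. Hence $|T_i\triangle S_i|\le N_i$.

Take $\alpha=\rho^{-1/2}\ge1/m$ and $s=\lceil\alpha m\rceil$. By Assumption 1, $\alpha\to0$ and
$$\log(2en/s)\le\log(2en/m)+\tfrac12\log\rho\le\rho/2.$$
Since $I$ is bounded, Lemma 3 gives
$$\mathbb P(N_i>\alpha m)\le e^{-s\rho/2}\le e^{-m\sqrt\rho/2}\le e^{-mI}.$$
By Lemma 2 with $(\hat p,\hat q)=(p,q)$, each node is misclassified with probability at most $e^{-mI}+e^{-(1-C\alpha)mI}$. Averaging over the nodes finishes the proof. □

### 5.2 Proof of Theorem 2

Let $F_a$ be the mass function of $m$ independent Bernoulli$(a)$ variables, and let
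$$\omega=\sum_{x\in\{0,1\}^m}\min\{F_p(x),F_q(x)\}.$$

**Lemma 4.** *If $mI\to\infty$, then $\omega\ge e^{-(1+\eta)mI}$.*

*Proof of Theorem 2.* Let $R$ be the maximum risk of an estimator $\hat{\boldsymbol c}$. Take $U\subset[n]$ with $|U|=m$, and $i\notin U$. Both $U$ and $U\cup\{i\}$ are admissible communities, since $m+1\le n/2$. The two laws of $\boldsymbol A$ differ only on the $m$ pairs joining $i$ to $U$, so
$$\omega\le\mathbb P_U\big(\hat{\boldsymbol c}(i)=1\big)+\mathbb P_{U\cup\{i\}}\big(\hat{\boldsymbol c}(i)=2\big).$$
Average over all such $(U,i)$. Given $U$, the node $i$ is uniform on $n-m$ nodes. Given $U\cup\{i\}$, it is uniform on $m+1$ nodes. Under each law the expected number of errors is at most $nR$. Therefore
$$\omega\le\frac{nR}{n-m}+\frac{nR}{m+1}\le\frac{CR}{\beta}.$$
Now apply Lemma 4 and $\log(C/\beta)=o(mI)$. □

### 5.3 Proof of Theorem 3

**Lemma 5.** *Under the conditions of Theorem 3, there is a sequence $\alpha\to0$ with $\alpha\ge1/m$ such that the events $G_i$ formed from $(T_i,\hat p_i,\hat q_i)$ satisfy $\inf_\Theta\mathbb P(\bigcap_iG_i)\to1$.*

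*Proof of Theorem 3.* Let $G=\bigcap_iG_i$. The triple $(T_i,\hat p_i,\hat q_i)$ does not use the edges at $i$, so Lemma 2 gives $\mathbb E[\ell(\boldsymbol c,\check{\boldsymbol c})\,\mathbb I_G]\le e^{-(1-C\alpha)mI}$. By Markov's inequality,
$$\mathbb P\Big(\ell(\boldsymbol c,\check{\boldsymbol c})\ge e^{-(1-C\alpha)mI+\sqrt{mI}}\Big)\le e^{-\sqrt{mI}}+\mathbb P(G^c)\to0$$
uniformly on $\Theta$. □

### 5.4 Proofs of Propositions 1 and 2

The three theorems do not depend on this subsection.

*Proof of Proposition 1.* Since $(p-q)^4/p\le J^2$, we have $J\ge(\beta n)^{-1/2}$. If $\beta\ge n^{-1/6}$, this gives $\beta^2nJ\ge n^{1/4}$. Otherwise $\log(1/\beta)\ge\frac16\log n$, and Assumption 1 applies. In both cases $\rho/\log n\to\infty$.

Lemma 3 with $s=1$ now gives $\mathbb P(N_i\ge1)\le n^{-2}$. If $N_i=0$, two degrees in the same group differ by less than $2D$, while every community degree exceeds every background degree by more than $2D$. Hence $T_i=S_i$. □

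*Proof of Proposition 2.* Here $\gamma_nn<1$. So, with probability tending to one, $T_i=S_i$ and $0<\hat p_i<1$ for all $i$. The second claim follows from (5.3) below with $\theta=p$, which needs no condition on $q$. On this event, a node with $\hat q_i=0$ receives label 1 exactly when it has a neighbor in $S_i$. Also, $mp\ge mJ\gg\log n$ by Proposition 1.

(1) With probability at least $1-n^2q-n(1-p)^{m-1}\to1$, all edges lie inside $S$ and no node of $S$ is isolated. Then every label is correct.

(2) Since $mnq=O(1)$ and $n^2q\gtrsim1$, we can choose a background size $b\in[m,n/2]$ with $bnq\asymp1$. With probability at least $\frac12bnq(1-q)^{bn}\gtrsim1$, exactly one edge is not inside $S$, and it joins a background node $i$ to $S$. Then $\hat q_i=0$ and $i$ is misclassified. The loss is at least $1/n$, which exceeds $e^{-(1-\eta)\beta nI}$. □

### 5.5 Proofs of the lemmas

From now on, $t$ denotes a maximizer of $I_t$. It lies in $(0,1)$, because $I_0=I_1=0<I_{1/2}$. Define $\tau\in(0,1)$ by
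$$f_\tau=e^{I}f_p^{1-t}f_q^{t}.$$

*Proof of Lemma 1.* For the lower bound,
$$I\ge I_{1/2}\ge1-\sum\sqrt{f_pf_q}=\tfrac12\sum\big(\sqrt{f_p}-\sqrt{f_q}\big)^2\ge\tfrac12(\sqrt p-\sqrt q)^2\ge J/8.$$
For the upper bound, Jensen's inequality and (5.1) give
$$e^{-I}=\sum f_q\,(f_q/f_p)^{-(1-t)}\ge B(q,q;p)^{-(1-t)}\ge e^{-J/\epsilon_0}.\qquad\square$$

*Proof of Lemma 2.* Condition on a value of $(T,\hat p,\hat q)$ for which $G_i$ holds. Define $Z$ and $\sigma$ by
$$Z=\sum f_{\hat p}^{1-t}f_{\hat q}^{t},\qquad Zf_\sigma=f_{\hat p}^{1-t}f_{\hat q}^{t}.$$
Taking log odds shows that $\tau$ lies between $q$ and $p$, and $\sigma$ between $\hat q$ and $\hat p$. Thus $p,q,\hat p,\hat q,\tau,\sigma$ all lie in $(0,1-\epsilon_0/2)$, within $2(p-q)$ of one another. For $a,b,v$ among these numbers, (5.1) gives
$$B(a,b;v)\le\exp\{C\,|a/v-1|\,(p-q)\}.$$
We have $|a/v-1|\le2\alpha h$ when $\{a,v\}$ is $\{p,\hat p\}$ or $\{q,\hat q\}$. Also $|q/\hat p-1|\le4h$. Since $h(p-q)=J\le8I$,
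$$B(a,b;v)\le e^{C\alpha I}\ \text{ for those two pairs},\qquad B(q,\sigma;\hat p)\le e^{CI}.\tag{5.2}$$
By the weighted arithmetic-geometric mean inequality,
$$Z=e^{-I}\sum f_\tau\Big(\frac{f_{\hat p}}{f_p}\Big)^{1-t}\Big(\frac{f_{\hat q}}{f_q}\Big)^{t}\le e^{-I}\big\{(1-t)B(\hat p,\tau;p)+tB(\hat q,\tau;q)\big\}\le e^{-(1-C\alpha)I}.$$

Let $\Lambda=\prod_{j\in T}f_{\hat p}(A_{ij})/f_{\hat q}(A_{ij})$. Note that
$$(f_{\hat p}/f_{\hat q})^{1-t}=Zf_\sigma/f_{\hat q},\qquad(f_{\hat p}/f_{\hat q})^{-t}=Zf_\sigma/f_{\hat p}.$$
If $i\notin S$, an error requires $\Lambda\ge1$, so its probability is at most
$$\mathbb E\Lambda^{1-t}=Z^{|T|}B(q,\sigma;\hat q)^{|T|}.$$
If $i\in S$, an error requires $\Lambda\le1$, so its probability is at most
$$\mathbb E\Lambda^{-t}=Z^{|T|}B(p,\sigma;\hat p)^{|T\cap S|}B(q,\sigma;\hat p)^{|T\setminus S|}.$$
By (5.2), both are at most $\exp\{-(1-C\alpha)I|T|+CI|T\setminus S|\}$. Finally, $|T|\ge m-1-\alpha m\ge(1-2\alpha)m$ and $|T\setminus S|\le\alpha m$. □

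*Proof of Lemma 3.* All indices below differ from $i$. If $N_i\ge s$, there is a vector $\xi$ with entries in $\{-1,0,1\}$, exactly $s$ of them nonzero, such that
$$sD\le\sum_j\xi_j\big(d^{(i)}_j-\mathbb Ed^{(i)}_j\big)=\sum_{j<l}(\xi_j+\xi_l)(A_{jl}-\mathbb EA_{jl}).$$
There are at most $(2en/s)^s$ such vectors. For each, the last sum has at most $sn$ nonzero coefficients, all bounded by 2 in absolute value.

A Bernoulli variable $X$ with mean $a\le p$ satisfies $\mathbb Ee^{u(X-a)}\le e^{a(e^u-1-u)}\le e^{pu^2}$ for $|u|\le1$. Apply the exponential Markov inequality with $\lambda=D/(8np)\le1/2$. For each fixed $\xi$, the displayed event has probability at most
$$\exp(-\lambda sD+4\lambda^2snp)=e^{-s\rho}.\qquad\square$$

*Proof of Lemma 4.* First suppose that $p/q\le\sqrt{mI}$. Let $w=\log(f_p/f_q)$. The derivative of $I_t$ vanishes at its maximizer, so $w$ has mean zero under $f_\tau$. A centered variable with two values has variance equal to minus their product. Hence
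$$\sum f_\tau w^2=\log\frac pq\,\log\frac{1-q}{1-p}\le\frac{(p-q)^2}{q\,\epsilon_0}\le C\,\frac pq\,I.$$
Let $X\sim F_\tau$ and $W=\sum_{j=1}^m w(X_j)$, so that $\mathbb EW=0$ and $\mathbb EW^2\le C(mI)^{3/2}$. At the point $X$, we have $F_p/F_\tau=e^{-mI+tW}$ and $F_q/F_\tau=e^{-mI+tW-W}$. By Jensen's inequality,
$$\omega=e^{-mI}\,\mathbb E\,e^{tW-\max(W,0)}\ge e^{-mI-\mathbb E|W|}\ge e^{-mI-C(mI)^{3/4}}.$$

Now suppose that $p/q>\sqrt{mI}$. The term $x=0$ alone gives $\omega\ge(1-p)^m=e^{-mL}$, where $L=-\log(1-p)\ge p$. Put $u=(\log(p/q))^{-1/2}$, so that $u\to0$ and $(q/p)^u=e^{-1/u}$. Then
$$e^{-I}\le e^{-I_u}\le pe^{-1/u}+(1-p)^{1-u}\le e^{-(1-u)L}\big(1+Le^{-1/u}/\epsilon_0\big).$$
Thus $I\ge(1-u-e^{-1/u}/\epsilon_0)L$, that is, $L\le(1+\eta)I$. □

*Proof of Lemma 5.* Let $\tilde p_i$ and $\tilde q_i$ be the densities that Algorithm 2 would compute if $T_i=S_i$.

We first compare them with $\hat p_i$ and $\hat q_i$. With probability at least $1-n^{-C_0}$, we have $|T_i\triangle S_i|\le\gamma_nn=o(m)$ for all $i$. Work on this event, and put $k=|S_i|$. The set $S_i$ splits the pairs of $\boldsymbol A^{-i}$ into two classes, those inside $S_i$ and the rest. Each class has at least $k(m-2)/2$ pairs. Replacing $S_i$ by $T_i$ moves at most $\gamma_nn\,|S_i\cup T_i|\le2\gamma_nnk$ pairs between the classes.

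The averages of a $[0,1]$-valued function over two nonempty sets $E$ and $E'$ differ by at most $|E\triangle E'|/|E|$, as one sees by subtracting from the function its average over $E'$. Since $qh\ge\frac12\min\{q,p-q\}$, we obtain
$$\max\{|\hat p_i-\tilde p_i|,\ |\hat q_i-\tilde q_i|\}\le\frac{4\gamma_nn}{m-2}=o(qh).$$

It remains to compare $\tilde p_i,\tilde q_i$ with $p,q$. For $\theta\in\{p,q\}$, let $M$ be the number of pairs of the full network with edge probability $\theta$. Let $Y$ be the sum of $A_{jl}-\theta$ over these pairs, and $Y_i$ the part contributed by pairs containing $i$. Each pair contains two nodes, so
$$\mathbb E\max_i(Y-Y_i)^2\le2\,\mathbb EY^2+2\sum_{i=1}^n\mathbb EY_i^2=6\,\mathbb EY^2\le6M\theta.$$
Deleting one node leaves at least $M/2$ of these pairs. Therefore
$$\mathbb E\max_i\big(\tilde\theta_i/\theta-1\big)^2\le\frac{24}{M\theta}.\tag{5.3}$$

For $\theta=p$, we have $Mph^2\ge m(m-1)J/2\to\infty$. For $\theta=q$, we have $M\ge m(n-m)\ge mn/2$. Considering $q\ge p/2$ and $q<p/2$ separately shows that $qh^2\ge\frac14\min\{J,q\}$, so $Mqh^2\to\infty$ as well.

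The right side of (5.3) is thus $o(h^2)$ in both cases, uniformly on $\Theta$. By Markov's inequality, any $\alpha$ that tends to zero slowly enough has the required property. □
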